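\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ko}{\kappa_{\rm o}}
\newcommand{\kf}{\kappa_{\rm f}}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\begin{document}

\title{Age of Information for the M/M/1/1 Queue with Exponential On-Off Service:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a bufferless status update system with Poisson arrivals and exponential service, whose server is switched by an independent process with exponential On and Off periods. Sinha, Mankar, Pappas and Dhillon gave formulas for its mean peak age and mean age, both without preemption and with preemption during Off periods. We derive all four quantities from one elementary identity, without infinite series, conditional densities or systems of linear equations. The mean peak ages agree with theirs. Their mean ages turn out to be too small: apart from a misprint, they omit the covariance between an idle period and the service time that follows it. We prove the corrected formulas for all positive values of the four rates.
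\end{abstract}

\section{Introduction}
Remote monitoring and control depend on the destination having a recent view of its source. The {\em age of information} (AoI) measures this by the time elapsed since the newest received update was generated \cite{Kaul}. A wireless link can become unavailable for reasons unrelated to the updates it carries, such as an outage or the scheduling of another user, and the age keeps growing in the meantime. A basic model of this effect is the M/M/1/1 queue with On-Off service, studied in \cite{Sinha}. The aim of this paper is to obtain its age metrics with as little calculation as possible.

{\em Related works:} The authors of \cite{Kaul} computed the mean age from the area under its sample path, and \cite{Costa} obtained the mean age and mean peak age of the uninterrupted M/M/1/1 queue. The closest work is \cite{Sinha}, whose Theorems 1 and 2 treat On-Off service without and with preemption. Its proofs condition on the state in which the delivered update arrives and on the number of On periods it needs, and then sum series of conditional moments. A discrete-time counterpart is analyzed in \cite{Zeng}, and unreliable parallel servers with an infinite buffer in \cite{Dadlani}. General tools, namely stochastic hybrid systems \cite{Yates} and absorbing Markov chains \cite{Akar}, also apply to the model. They would start from the stationary law of a four-state chain and then solve further linear systems for each discipline.

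The ingredients used here are classical. Viewing a service time as a requirement with interruptions inserted into it goes back to \cite{Gaver,Keilson}. Obtaining a second moment by integrating a mean remaining time is the simplest case of Kac's moment formula \cite{FP}. Weighting time by the probability of eventual delivery appears in matrix form in \cite[Eq.~(16)]{Dadlani}. From \cite{Sinha} we take the observation that the two disciplines can be given the same delivery instants. Each of these steps is justified below.

{\em Contributions:} The two laborious quantities in \cite{Sinha} are the second moment of the service time and the mean service time under preemption. We show that each is a sum of just two terms: the mean busy times in the On and Off states, multiplied by explicit weights. This gives a short proof of the age formulas for both disciplines and all positive rates. The mean peak ages of \cite{Sinha} are recovered exactly. Its two mean age formulas are false as printed, so we prove corrected ones and compute the error. References to \cite{Sinha} are to its arXiv text. We have not compared the correction with the continuous-time limit of \cite{Zeng}, and we claim no priority for it.

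\section{System Model}
Updates arrive at a single server without a buffer as a Poisson process of rate $\lambda$. Their service requirements are i.i.d.\ exponential with rate $\mu$. The server alternates between independent exponential On and Off periods, with rates $\ko$ and $\kf$ respectively, and works only while On. Arrivals, requirements and the On-Off process are mutually independent, and $\lambda,\mu,\ko,\kf>0$. An update that finds the server empty is admitted in either state. For an update that finds it occupied, there are two disciplines: 1) {\em non-preemptive}, where the update is dropped, and 2) {\em preemptive}, where it replaces the held update if the server is Off and is dropped otherwise.

The age is $\Delta(t)=t-U(t)$, where $U(t)$ is the arrival time of the last update delivered by time $t$. The {\em mean age} $\Delta$ is its long-run time average, and the {\em mean peak age} $\bar{\mathcal A}$ is the long-run average of its values just before deliveries. A star marks the preemptive discipline.

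A remaining requirement is again exponential with rate $\mu$, whatever the past. We may therefore let a replacing update inherit the remaining requirement of the replaced one, so that both disciplines deliver at the same instants. These instants cut time into cycles. The $k$-th cycle has length $Y_k=B_k+T_k$, where the server is empty for time $B_k$ and then occupied for time $T_k$. The {\em service time} of the delivered update, measured from its arrival to its delivery, is $T_k$ without preemption and some $T_k^\star\le T_k$ with preemption. Every delivery leaves the server empty and On, so the triples $(B_k,T_k,T_k^\star)$ are i.i.d. We drop the index for a generic cycle, which we place on $[0,Y]$.

Without preemption, the age in cycle $k$ rises with slope one from $T_{k-1}$ to the peak $T_{k-1}+Y_k$, enclosing the area $T_{k-1}Y_k+Y_k^2/2$. Here $T_{k-1}$ and $Y_k$ are independent, and the moments involved are shown below to be finite. The strong law of large numbers, applied separately to even and odd $k$, gives the familiar relations \cite{Costa}
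\begin{equation}
\bar{\mathcal A}=\E[Y]+\E[T],\qquad
\Delta=\frac{\E[Y^2]}{2\E[Y]}+\E[T]
\label{eq:cycle}
\end{equation}
almost surely. The same argument gives $\bar{\mathcal A}^\star$ and $\Delta^\star$, with the same $Y$ and with $\E[T^\star]$ as the last term.

\section{Age Analysis for On-Off Service}
We begin with the non-preemptive discipline. Since $Y=B+T$, the relations \eqref{eq:cycle} call for two moments of $T$ and for its covariance with $B$. Throughout, let
\begin{equation*}
\sigma=\lambda+\ko+\kf,\qquad s=\frac1\mu+\frac{\ko}{\mu\kf}.
\end{equation*}
The {\em past} at time $t$ means the record of arrivals, deliveries and On-Off switches up to $t$.

\begin{lemma}\label{lem:first}
Given the past, the mean time until an occupied server next delivers is $s$ if it is On and $s+1/\kf$ if it is Off. Moreover,
\begin{equation}
m:=\E[T]=s+\frac{\ko}{\kf\sigma},\quad
c:=\Cov(B,T)=\frac{\ko}{\kf\sigma^2}.
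\label{eq:first}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:first}.
\end{proof}

The next identity is the key step. It reduces the remaining quantities to the mean $m$.

\begin{lemma}\label{lem:key}
Let $G(t)\ge0$ be a measurable process. Suppose that, on the event $\{B\le t<Y\}$, the mean of $G(t)$ given the past at $t$ is a constant $g_{\rm o}$ if the server is On and a constant $g_{\rm f}$ if it is Off. Then
\begin{equation}
\E\int_B^Y G(t)\,{\rm d}t=\frac{g_{\rm o}}{\mu}+g_{\rm f}\Big(m-\frac1\mu\Big).
\label{eq:key}
\end{equation}
In particular,
\begin{equation}
m_2:=\E[T^2]=2sm+\frac{2}{\kf}\Big(m-\frac1\mu\Big).
\label{eq:second}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:key}.
\end{proof}

\begin{thm}\label{thm:np}
In the model of Section II without preemption, for all $\lambda,\mu,\ko,\kf>0$,
\begin{align}
\bar{\mathcal A}&=\frac1\lambda+\frac2\mu+\frac{2\ko}{\kf}\Big[\frac1\mu+\frac1\sigma\Big],\label{eq:peak}\\
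\Delta&=\frac{1}{1+\lambda m}\Big[\frac1\lambda+\frac\lambda2m_2+m+\lambda c\Big]+m,\label{eq:age}
\end{align}
with $m$, $c$ and $m_2$ as in \eqref{eq:first} and \eqref{eq:second}.
\end{thm}
\begin{proof}
The idle time $B$ is exponential with rate $\lambda$, so
\begin{equation}
\E[Y]=\frac1\lambda+m,\qquad
\frac{\E[Y^2]}2=\frac1{\lambda^2}+\frac{m_2}2+\frac m\lambda+c.
\label{eq:Y}
\end{equation}
Inserting these in \eqref{eq:cycle} gives both formulas.
\end{proof}

Preemption changes only the last term of each relation in \eqref{eq:cycle}. That term comes from a second use of \eqref{eq:key}, with $G(t)$ indicating that the update held at time $t$ will be delivered.

\begin{lemma}\label{lem:star}
Under preemption, the delivered update has mean service time
\begin{equation}
m^\star:=\E[T^\star]=\frac{\lambda+\mu\kf m}{\mu\kf+\lambda(\mu+\ko)}.
\label{eq:star}
\end{equation}
\end{lemma}
\begin{proof}
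See Appendix \ref{app:star}.
\end{proof}

\begin{thm}\label{thm:p}
In the model of Section II with preemption during Off periods, for all $\lambda,\mu,\ko,\kf>0$,
\begin{align}
\bar{\mathcal A}^\star&=\frac1\lambda+\frac1\mu+\frac{\ko}{\kf}\Big[\frac1\mu+\frac1\sigma\Big]+m^\star,\label{eq:peakstar}\\
\Delta^\star&=\frac{1}{1+\lambda m}\Big[\frac1\lambda+\frac\lambda2m_2+m+\lambda c\Big]+m^\star,\label{eq:agestar}
\end{align}
with $m$, $c$, $m_2$ and $m^\star$ as in \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:star}.
\end{thm}
\begin{proof}
The cycle lengths are unchanged, so \eqref{eq:Y} still holds. Apply \eqref{eq:cycle} with last term $m^\star$.
\end{proof}

\begin{remark}\label{rem:compare}
Formulas \eqref{eq:peak} and \eqref{eq:peakstar} equal those of \cite[Theorems 1 and 2]{Sinha}. The mean ages stated there differ from \eqref{eq:age} and \eqref{eq:agestar} in two ways.

First, they lack the term $\lambda c$, because their derivation replaces $\E[BT]$ by $\E[B]\E[T]$. The two times are in fact dependent. A cycle starts in the On state, so the longer the idle period lasts, the more likely the next update is to find the server Off.

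Second, the value of $\E[T^2]$ in \cite[Eq.~(5)]{Sinha} has a summand $1/(\mu+\ko)^2$ that should read $1/(\mu(\mu+\ko))$. This is only a misprint, since the appendix of that paper has the right term.

Consequently, each printed mean age lies below the true one by
\begin{equation}
\frac{\lambda\ko}{1+\lambda m}\Big[\frac1{\kf\sigma^2}+\frac1{2\mu(\mu+\ko)^2}\Big]>0.
\label{eq:gap}
\end{equation}
Appendix \ref{app:compare} gives the algebra behind this comparison.
\end{remark}

As an example, let all four rates equal $1$. Then $m=7/3$, $c=1/9$ and $m_2=12$, so $\Delta=31/6\approx5.167$. The printed formula gives $1223/240\approx5.096$, or $77/15\approx5.133$ once the misprint is repaired.

Two limits provide checks. If $\ko\to0$ or $\kf\to\infty$ with the other rates fixed, then $m,m^\star\to1/\mu$, $m_2\to2/\mu^2$ and $c\to0$. Both theorems then return the values $\frac1\lambda+\frac2\mu$ and $\frac1\lambda+\frac2\mu-\frac1{\lambda+\mu}$ of \cite{Costa}.

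The second limit tests the covariance term. With instantaneous service and preemption, the destination holds the last update that arrived before the most recent On instant. In steady state that instant lies on average $\ko/(\kf(\ko+\kf))$ in the past, and the arrival lies a further $1/\lambda$ back. For $\lambda=\ko=\kf=1$ the mean age is thus $3/2$. Letting $\mu\to\infty$ in \eqref{eq:agestar} indeed gives $3/2$, whereas omitting $\lambda c$ gives $17/12$.

\section{Summary}
We have derived the mean peak age and mean age of the M/M/1/1 queue with independent exponential On-Off service, without preemption and with preemption during Off periods. In each cycle the occupied server is On for mean time $1/\mu$ and Off for mean time $m-1/\mu$. Weighting these two numbers by mean remaining times gives half the second moment of the service time, and weighting them by delivery probabilities gives the mean service time under preemption. The results confirm the mean peak ages of \cite{Sinha} and correct its mean ages.

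\appendix
\subsection{Proof of Lemma \ref{lem:first}}\label{app:first}
Suppose the server is occupied and On, and use a clock that runs only during On periods. On this clock, the next delivery takes an exponential time of rate $\mu$. Independently, Off periods are inserted at the points of a Poisson process of rate $\ko$. On average $\ko/\mu$ of them precede the delivery, each of mean length $1/\kf$, so the mean real time to delivery is $s$. Starting from Off adds a residual Off period of mean $1/\kf$.

Let $\kappa=\ko+\kf$. A cycle starts On, so the probability $p(t)$ of being Off at time $t$ satisfies $p'=\ko-\kappa p$ and $p(0)=0$. Hence $p(t)=\frac{\ko}{\kappa}(1-e^{-\kappa t})$. As $B$ is independent of the On-Off process,
\begin{equation*}
\E[T\mid B]=s+\frac{p(B)}{\kf}=s+\frac{\ko}{\kf\kappa}\big(1-e^{-\kappa B}\big).
\end{equation*}
Now $\E[e^{-\kappa B}]=\lambda/\sigma$ and $\E[Be^{-\kappa B}]=\lambda/\sigma^2$. Thus $1-e^{-\kappa B}$ has mean $\kappa/\sigma$, and its covariance with $B$ is $1/\sigma-\lambda/\sigma^2=\kappa/\sigma^2$. This gives \eqref{eq:first}.\hfill$\square$

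\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}
The On time within $[B,Y]$ is exactly one service requirement, so its mean is $1/\mu$. The Off time within $[B,Y]$ therefore has mean $m-1/\mu$. The event $\{B\le t<Y\}$ is determined by the past at $t$, so by Tonelli's theorem we may replace $G(t)$ in the expected integral by its conditional mean. This proves \eqref{eq:key}.

For $G(t)=|Y-t|$ the integral is $T^2/2$, and Lemma \ref{lem:first} gives $g_{\rm o}=s$ and $g_{\rm f}=s+1/\kf$. This proves \eqref{eq:second}.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:star}}\label{app:star}
Let $G(t)$ be the indicator that no update arrives during Off time in $(t,Y)$. For $B\le t<Y$, this says that the update held at $t$ is the one delivered, so $T^\star=\int_B^YG(t)\,{\rm d}t$.

Off periods, whole or residual, are independently free of arrivals with probability $\alpha=\kf/(\lambda+\kf)$. On the clock of Appendix \ref{app:first}, those containing an arrival thus form a Poisson process of rate $\ko(1-\alpha)$. An update held in the On state is delivered exactly when its service ends before the first point of this process. An update held in the Off state must first survive the residual Off period. Therefore
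\begin{equation*}
g_{\rm o}=\frac{\mu}{\mu+\ko(1-\alpha)},\qquad g_{\rm f}=\alpha g_{\rm o},
\end{equation*}
and \eqref{eq:key} yields
\begin{equation*}
m^\star=\frac{1-\alpha+\alpha\mu m}{\mu+\ko(1-\alpha)}.
\end{equation*}
Multiplying numerator and denominator by $\lambda+\kf$ gives \eqref{eq:star}.\hfill$\square$

\subsection{Details of Remark \ref{rem:compare}}\label{app:compare}
This part only translates the expressions of \cite{Sinha} into ours, and Theorems \ref{thm:np} and \ref{thm:p} do not depend on it. Put $\nu=\mu+\ko$ and $q=\ko/\sigma$. The mean service time in \cite[Eq.~(4)]{Sinha} is $\frac1\mu+\frac{\ko}{\kf}[\frac1\mu+\frac1\sigma]=m$. Its preemptive version \cite[Eq.~(9)]{Sinha} is
\begin{equation*}
\Big[\frac1{\lambda+\kf}+\frac{\sigma-\mu}{\nu\sigma}\Big]\Big/\Big[1-\frac{\ko\kf}{\nu(\lambda+\kf)}\Big].
\end{equation*}
Multiply both brackets by $\nu(\lambda+\kf)$. The first becomes $\sigma+\mu q=\lambda+\mu\kf m$ and the second becomes $\mu\kf+\lambda\nu$, so the ratio is $m^\star$.

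The second moment printed in \cite[Eq.~(5)]{Sinha} is
\begin{align*}
\tilde m_2&=\Big(\frac1\nu+\frac1{\kf}\Big)^2\frac{\nu(\mu+2\ko)}{\mu^2}+\frac1{\nu^2}\\
&\qquad+\frac{\nu(2q-1)}{\mu\kf^2}-\frac{2(1-q)}{\mu\kf}\\
&=\frac2{\mu^2}+\frac{2}{\mu\kf}\Big(q+\frac{2\ko}\mu\Big)
+\frac{2\nu}{\mu\kf^2}\Big(q+\frac{\ko}\mu\Big)-\frac{\ko}{\mu\nu^2}.
\end{align*}
Substituting $m=1/\mu+(q+\ko/\mu)/\kf$ in \eqref{eq:second} gives the first three terms of the last line. Hence
\begin{equation*}
m_2-\tilde m_2=\frac{\ko}{\mu\nu^2}=\frac1{\mu\nu}-\frac1{\nu^2}.
\end{equation*}
The mean ages in \cite[Eqs.~(7) and (11)]{Sinha} are \eqref{eq:age} and \eqref{eq:agestar} with $\tilde m_2$ in place of $m_2$ and $0$ in place of $c$. Subtracting gives \eqref{eq:gap}.

\end{document}
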